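# The committee machine: Message passing is optimal unless planted vectors can be found

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborová computed the error of approximate message passing (AMP) on two-layer networks with a fixed number of hidden units, and conjectured that no efficient algorithm does better. We derive this conjecture, with its exact constants, from a hardness assumption in which no threshold appears: a vector with independent isotropic blocks, planted in a random subspace of proportional dimension, takes exponential time to find. The core of the paper is an unconditional average-case reduction, which turns any learner that beats AMP by a fixed margin into an algorithm for the planted vector problem. It applies to any number of hidden units. It covers Gaussian weights with noiseless discrete labels, and general weight distributions under arbitrarily small noise. The resulting bounds hold for the overlap matrix and for the generalization error of every predictor, over-parametrized or not.

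## 1 Introduction

In the teacher-student scenario, statistical physics attaches two learning curves to a neural network. The Bayes-optimal error comes from the global extremum of the replica potential. The error of AMP comes from the first local extremum met by state evolution. Where the curves differ, one speaks of a *hard phase*. Both curves have rigorous derivations [1, 2, 3]. The claim that gives the hard phase its name, that no efficient algorithm gets below the second curve, has remained a conjecture.

Unconditional lower bounds against all efficient algorithms are beyond present-day complexity theory. The usual substitute is a reduction from a problem believed to be hard. The obstacle here is that a hard phase is a matter of constants: both of its ends lie at a number of samples proportional to the dimension. A reduction that locates it can lose nothing in the sample size or in the error. This paper constructs such a reduction.

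## 2 Summary of contributions and related works

Our main example is the committee machine,
$$
Y_\mu=\operatorname{sign}\Big[\sum_{l=1}^K\operatorname{sign}\Big(\sum_{i=1}^nX_{\mu i}W_{il}\Big)\Big],\qquad \mu=1,\dots,m,\tag{1}
$$
with Gaussian inputs, $K$ fixed and $m/n\to\alpha$. For Gaussian weights and large $K$, the Bayes-optimal student specializes at $\alpha\simeq7.65K$, while AMP stays on a plateau of error $0.28$ for all $\alpha=O(K)$ [1, 4]. Aubin et al. [1] conjectured that this gap is intrinsic, and that over-parametrization does not close it.

Our first contribution is a reduction (Theorem 3.1) from the planted vector problem, also known as non-Gaussian component analysis, to the task of beating AMP. Known polynomial-time algorithms for that problem need at least about $d^{3/2}$ samples in dimension $d$. The reduction uses $O(d)$ samples, and the constant is irrelevant. Our second contribution is the resulting optimality theorem (Theorem 3.2). If the planted vector problem takes exponential time at linear sample size, then so does any improvement on the overlap or the generalization error of AMP.

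Earlier evidence for the optimality of AMP mostly concerns restricted classes of algorithms. AMP is optimal among first-order methods [5], which underlies the analyses of multi-index models in [6, 7]. In the spiked Wigner model it is optimal among polynomials of constant degree [8], of degree $o(n^{1/60})$ [9], and of degree $o(n)$ [10]. Sharp thresholds for all efficient algorithms have been deduced in block models from a form of the low-degree conjecture [11]. There the threshold is already present in the assumption, and the general form of that conjecture is false [12]. Average-case reductions such as [13, 14] typically locate thresholds up to constant or larger factors. Cryptographic lower bounds for shallow networks [15, 16] need a width or a frequency that grows with the dimension. We know of no earlier bound for a network with hidden units that holds for all efficient algorithms and matches state evolution.

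The earlier idea closest to ours is the quiet planting of Bandeira, Kunisky and Wein [17], who hide a vector in the top eigenspace of a Wigner matrix, starting from a subspace that nearly contains it. We also use Bolthausen's conditioning technique [18], Lehner's factorization of free operators [19], and the gradient covariance method of [20].

## 3 Main technical results

### 3.1 A general model

The matrix $X\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $m/n\to\alpha\in(0,\infty)$. The teacher $W\in\mathbb R^{n\times K}$ has i.i.d. rows with law $P_0$ and second moment matrix $\rho$. With $Z=XW$, the labels are drawn independently as $Y_\mu\sim P_{\rm out}(\cdot\,|Z_\mu)$. The learner sees $(X,Y)$. We assume the following.

- **(H1)** $P_0$ has finite moments of all orders and a positive definite covariance.
- **(H2)** $P_{\rm out}(\cdot\,|z)$ has a density $p(y|z)\le\bar p$ with respect to a probability measure $\pi$ on $\mathbb R$, which is either uniform on a finite set or Gaussian.
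- **(H3)** One of the following holds.
  - (a) $P_0$ is Gaussian. We then set $\Delta=0$ and $p_0=p$.
  - (b) The pre-activations are noisy: $p(y|z)=\mathbb E\,p_0(y|z+\sqrt\Delta\,\xi)$ for some $\Delta>0$ and some $p_0$ as in (H2).

Here and below $\xi\sim\mathcal N(0,I_K)$. Hypothesis (H2) covers every network with finitely many output values, including (1), and every bounded network with Gaussian label noise. Some such condition is needed, because lattice methods beat AMP on exact real-valued labels [15].

### 3.2 Two auxiliary problems and state evolution

For $S\succ0$, let $w\sim P_0$, $r=Sw+S^{1/2}\xi$ and $\hat w=\mathbb E[w|r]$. For $0\preceq q\prec\rho$, let $\omega\sim\mathcal N(0,q)$, $z\sim\mathcal N(\omega,\rho-q)$, $y\sim P_{\rm out}(\cdot\,|z)$ and $g=(\rho-q)^{-1}\mathbb E[z-\omega|y,\omega]$. Set
$$
\mathcal Q(S)=\mathbb E[\hat w\hat w^\top],\qquad \mathcal A(q)=\alpha\,\mathbb E[gg^\top].
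$$
These are the maps $2\nabla\psi_{P_0}$ and $2\alpha\nabla\Psi_{P_{\rm out}}$ of [1]. State evolution with side information of strength $\epsilon>0$ reads
$$
S_0=\epsilon I,\qquad q_t=\mathcal Q(S_t),\qquad S_{t+1}=\epsilon I+\mathcal A(q_t).\tag{2}
$$
The sequence $q_t$ increases to a limit $q(\epsilon)\prec\rho$, which is monotone in $\epsilon$ (sec. A.1). Define
$$
q_{\rm AMP}=\lim_{\epsilon\downarrow0}q(\epsilon).
$$
The side information lets the iteration leave unstable fixed points and break the symmetry between hidden units. With $f(z)=\mathbb E[y|z]$, the generalization error at overlap $q$ is
$$
\epsilon_g(q)=\tfrac12\,\mathbb E\big(f(z)-\mathbb E[f(z)|\omega]\big)^2 .
$$
Under the regularity conditions of [3], AMP with this side information attains $q(\epsilon)$ and $\epsilon_g(q(\epsilon))$.

### 3.3 The planted vector problem

A *block law* is the law $\nu$ of a pair $(s,\zeta)$, where the *tag* $s$ is a sequence of real numbers and $\zeta\in\mathbb R^K$ is bounded, with
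$$
\mathbb E[\zeta|s]=0,\qquad \mathbb E[\zeta\zeta^\top|s]=I_K .
$$
Let $u$ be uniform on the unit sphere of $\mathbb R^d$. A *sample* is a pair $(s,B)$ with
$$
B=\zeta'u^\top+\mathsf G(I-uu^\top)\in\mathbb R^{K\times d},\qquad \zeta'=\sqrt{1-1/d}\;\zeta+\xi/\sqrt d .
$$
Throughout, $\mathsf G$ denotes a matrix with i.i.d. standard Gaussian entries. Samples are independent given $u$. Stacking them gives a basis of a random $d$-dimensional subspace that contains the vector $(\zeta'_1,\zeta'_2,\dots)$.

**Assumption 1.** *For every block law and all $\beta,\gamma_0>0$ there is $c>0$ with the following property. If an algorithm receives $\lceil\beta d\rceil$ samples, runs in time $e^{cd}$ and returns a unit vector $\hat u$, then $\mathbb P(|\langle\hat u,u\rangle|\ge\gamma_0)\to0$.*

Algorithms may use real arithmetic, comparisons, eigendecompositions, Gaussian random variables and finitely many real constants.

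Assumption 1 is an exponential-time, block version of a standard conjecture. For $K=1$ the problem has low-degree [21], statistical query [22, 23] and sum-of-squares [24] lower bounds at polynomially larger sample sizes. The noise in $\zeta'$ defeats the lattice attack of [25]. In sec. C we check that polynomials of degree $cd$ fail for every block law.

### 3.4 Optimality of AMP

The first theorem uses no hardness assumption.

**Theorem 3.1 (Reduction).** *Assume (H1)–(H3). Fix a unit vector $e\in\mathbb R^K$ and $\gamma>0$. There are a block law $\nu$ and constants $\delta,\beta,\gamma_0>0$ for which the following holds. Suppose that, along a sequence of $n$, a learner returns a unit vector $v\in\mathbb R^n$ such that*
$$
\tfrac1n\langle v,We\rangle^2\ge e^\top q_{\rm AMP}\,e+\gamma\tag{3}
$$
*with probability bounded away from zero. Then for every $c>0$ there is an algorithm that receives $\lceil\beta d\rceil$ samples in dimension $d=\lfloor\delta n\rfloor$ and achieves $|\langle\hat u,u\rangle|\ge\gamma_0$ with probability bounded away from zero along that sequence. It makes at most $e^{cn}$ calls to the learner and $e^{cn}\operatorname{poly}(n)$ other operations.*

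**Theorem 3.2 (Optimality).** *Assume (H1)–(H3) and Assumption 1. For every $\gamma>0$ there is $c>0$ such that every algorithm running in time $e^{cn}$ satisfies the following with probability tending to one.*

1. *If it returns an orthogonal projector $P$ on $\mathbb R^n$ of bounded rank, then*
$$\tfrac1nW^\top PW\preceq q_{\rm AMP}+\gamma I.$$
2. *If it predicts $\hat f(x)$ on a new input $x\sim\mathcal N(0,I/n)$, then*
$$\tfrac12\,\mathbb E_x\big(\hat f(x)-f(W^\top x)\big)^2\ge\epsilon_g(q_{\rm AMP})-\gamma .$$

Part 1 applies to the span of any estimate of $W$, so it is unaffected by symmetries among hidden units. Part 2 places no restriction on the form of the predictor. It therefore gives the over-parametrization conjecture of [1], under the same hypotheses.

## 4 From two to many hidden neurons

### 4.1 Two neurons

For Gaussian weights, Theorem 3.2 applies to (1) as it stands. For binary weights it applies once any noise $\Delta>0$ is added to the pre-activations. Since (1) is scale invariant and $\rho=I$, the noisy and noiseless maps are related by
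$$\mathcal A_\Delta(q)=\tfrac1{1+\Delta}\,\mathcal A_0\big(\tfrac q{1+\Delta}\big)\preceq\mathcal A_0(q).$$
So the noiseless AMP overlap bounds every efficient learner that tolerates some noise. For $K=2$, the numerical solution in [1] places perfect learning at $\alpha\simeq1.54$ for the Bayes-optimal student and at $\alpha\simeq1.99$ for AMP. Under Assumption 1, no such learner comes close to the teacher between these values, however small the noise.

### 4.2 Many neurons

The large-$K$ analysis of [1] rests on a formal expansion. We prove the part we need in sec. B.

**Corollary 4.1 (The plateau is intrinsic).** *Consider (1) with standard Gaussian weights and $\alpha=\tilde\alpha K$. Fix $\tilde\alpha,\gamma>0$ and let $K$ be odd and large enough. Under Assumption 1 there is $c>0$ such that every predictor computable in time $e^{cn}$ has, with probability tending to one, generalization error at least*
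$$\tfrac1\pi\arccos\tfrac2\pi-\gamma\simeq0.28-\gamma .$$

The Bayes-optimal error computed in [1, 4] decays instead as $1.25/\tilde\alpha$.

## 5 Structure of the proof of Theorem 3.1

The reduction knows what AMP knows at its fixed point. What remains unknown is a pair of centered residuals, $\mathbf a$ for the weights and $\mathbf b$ for the pre-activations, and the planted vector will play their role. The task is to produce a Gaussian matrix that maps $\mathbf a$ to $\mathbf b$ without knowing either.

To do this we draw a Gaussian matrix of our own, and consider the posterior it would induce if the residuals were Gaussian. Stability of the AMP fixed point is what makes this posterior a well-defined Gaussian law, and this is where the sharp threshold enters. We then build a subspace whose vectors look like posterior samples, and rotate it onto the subspace containing the planted vector.

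Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. We write $X\simeq X'$ if $\|X-X'\|_F\to0$. If $\mathcal K$ is a law depending on variables $\mathcal D$, then "$X\simeq\mathcal K$ given $\mathcal D$" means that $X$ can be coupled to some $X'\simeq X$ whose conditional law given $\mathcal D$ is $\mathcal K$. Couplings are combined by the gluing lemma. The letter $G$ denotes a matrix with i.i.d. $\mathcal N(0,1/n)$ entries.

For matrices $\mathbf a,\mathbf b$ with $K$ columns and a positive definite $V\succeq\mathbf a^\top\mathbf a/n$, let $\Pi_V(\mathbf a,\mathbf b)$ be the law of
$$
\tfrac1n\,\mathbf bV^{-1}\mathbf a^\top+G\big(I-\tfrac1n\mathbf aV^{-1}\mathbf a^\top\big)^{1/2}.\tag{4}
$$
For $V=\mathbf a^\top\mathbf a/n$ this is the law of $G$ conditioned on $G\mathbf a=\mathbf b$. We use two properties.

- **(P1)** If $H,H'$ have orthonormal rows and $X\sim\Pi_V(\mathbf a,\mathbf b)$, then $H'XH^\top\sim\Pi_V(H\mathbf a,H'\mathbf b)$. This follows by comparing means and covariances.
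- **(P2)** Suppose $\mathbf a,\mathbf b$ have norm $O(\sqrt n)$ and $V$ has a positive definite limit. Changing $\mathbf a,\mathbf b$ by $o(\sqrt n)$ and $V$ by $o(1)$ changes (4) by $o(1)$ in Frobenius norm. Indeed $\|G\|=O(1)$, and the two square roots differ only on a subspace of dimension at most $2K$.

Lemma 5.1 fixes a matrix $V$. We then write $\Pi$ for $\Pi_{V_n}$ with any admissible $V_n\to V$. By (P2) the choice does not matter.

### 5.1 A stable fixed point

A *trajectory* describes what is learned over time about one column and one row of $X$.

- The column carries $w\sim P_0$ and fields $r^t=S_tw+\xi^t$. The sequence $\xi^t$ is centered Gaussian, independent of $w$, with independent increments and covariances $S_t$.
- The row carries a centered Gaussian sequence $\omega^0,\omega^1,\dots,z,\bar z$ with independent increments and covariances $q_0,q_1,\dots,\rho,\rho+\Delta I$. Its label is $y\sim p_0(\cdot\,|\bar z)$.
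- Filtrations $\mathcal C_t$ and $\mathcal R_t$ satisfy $\sigma(r^{\le t})\subset\mathcal C_t\subset\sigma(w,r^{\le t})$ and $\sigma(y,\omega^{\le t})\subset\mathcal R_t\subset\sigma(y,\bar z,\omega^{\le t})$.

They are linked by
$$
\begin{aligned}
\hat w^t&=\mathbb E[w|\mathcal C_t],& q_t&=\mathbb E[\hat w^t\hat w^{t\top}],\\
g^t&=(\rho+\Delta I-q_t)^{-1}\mathbb E[\bar z-\omega^t|\mathcal R_t],& S_{t+1}&=S_0+\alpha\,\mathbb E[g^tg^{t\top}].
\end{aligned}
$$
For $k\le t$, Gaussian regression gives
$$\mathbb E[\bar z-\omega^t|y,\bar z,\omega^{\le k}]=(\rho+\Delta I-q_t)(\rho+\Delta I-q_k)^{-1}(\bar z-\omega^k).$$
So $g^t$, like $\hat w^t$, is a martingale. Hence $q_t$ and $S_t$ increase, and a trajectory can be built step by step. The smallest filtrations give (2).

Let $q=\lim q_t$ and $V=\rho+\Delta I-q$. Define the residuals and their conditional covariances by
$$
a=w-\mathbb E[w|\mathcal C_\infty],\quad C=\mathbb E[aa^\top|\mathcal C_\infty],\qquad b=\bar z-\mathbb E[\bar z|\mathcal R_\infty],\quad\Gamma=\mathbb E[bb^\top|\mathcal R_\infty],
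$$
and set $\Theta=V^{-1}(V-\Gamma)V^{-1}$.

**Lemma 5.1 (Stability).** *There is a trajectory with bounded $S_t$ and the following properties.*

1. *$q\prec\rho$ and $q\preceq q_{\rm AMP}+\frac\gamma2I$.*
2. *Each of $C,\Gamma$ vanishes with probability at most $1/(4+4\alpha)$, and otherwise lies in a fixed compact set of positive definite matrices. The residual $b$ is bounded. The residual $a$ is bounded in case (b). In case (a) it is Gaussian and independent of $\mathcal C_\infty$.*
3. *The map $\mathcal L(Q)=\alpha\,\mathbb E\big[C\,\mathbb E[\Theta Q\Theta]\,C\big]$ on symmetric matrices has spectral radius less than one.*

The proof is in sec. A.1. We fix this trajectory. The *tag* of a column lists $C$ and all $(r^t,\hat w^t)$. The tag of a row lists $y$, $\Gamma$ and all $(\omega^t,g^t)$.

### 5.2 Removing what AMP knows

Take $n$ independent columns and $m$ independent rows. Bold letters denote the resulting arrays, for example $\mathbf a\in\mathbb R^{n\times K}$. Let $\mathcal D$ consist of all tags together with $\mathbf a$ and $\mathbf b$. We call $(\mathbf w,X,\mathbf y)$ an *ideal instance* if, given $(\mathbf w,\mathbf z,\mathbf y)$, the matrix $X$ has the law of $G$ conditioned on $G\mathbf w=\mathbf z$. It differs from a true instance only in that the pre-activations have covariance $\rho$ instead of $W^\top W/n$.

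**Proposition 5.2 (Decomposition).** *For every $\eta>0$ there are a matrix $\mathsf L$ and orthogonal projectors $P',P''$, computable in polynomial time from the tags, and a coupling with the following properties. The triple $(\mathbf w,X,\mathbf y)$ is an ideal instance, a matrix $X^\circ$ has law $\Pi(\mathbf a,\mathbf b)$ given $\mathcal D$, and w.h.p.*
$$\|X-\mathsf L-P'X^\circ P''\|_F\le\eta .$$

The proof is in sec. A.2.

### 5.3 Planting the unknown residuals

The block law $\nu$ draws a column or a row with equal probability. It returns the tag, marked with its kind, and $\zeta=C^{-1/2}a$ or $\zeta=\Gamma^{-1/2}b$. If the covariance vanishes, $\zeta$ is a vector of independent signs. In case (a), $\nu$ produces only rows. The reduction then makes column samples itself, by drawing a Gaussian tag and a standard Gaussian $B$, and we set $\zeta=Bu$.

From $O(n)$ samples we obtain, w.h.p., $n$ columns and $m$ rows.

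**Proposition 5.3 (Planting).** *If $\delta>0$ is small enough and $d=\lfloor\delta n\rfloor$, a polynomial-time algorithm maps these samples to a matrix $\hat X^\circ\simeq\Pi(\mathbf a,\mathbf b)$ given $\mathcal D$.*

*Proof.* **Step 1: finitely many covariances.** We split each sample into pieces whose covariances lie in a finite set.

Let $\Lambda\neq0$ be the covariance of a row, or of a column in case (b). Put $\Lambda_*=V$ for a row and $\Lambda_*=0$ for a column. A piece with covariance $\Lambda_*$ contributes nothing to $\mathcal L$. The compact set of Lemma 5.1 lies in the convex hull of finitely many positive definite matrices $\Lambda_*+E_1,\dots,\Lambda_*+E_{\bar k}$. Write $\Lambda=\Lambda_*+\sum_kc_kE_k$ with convex weights $c_k$.

Fix a small $\kappa>0$ and round $c_k$ down to a multiple $\underline c_k$ of $\kappa^2/\bar k$. Define
$$
\Lambda_0=\Lambda_*+\frac{\sum_k\underline c_kE_k}{1-\kappa},\quad h_0^2=1-\kappa,\qquad\quad \Lambda_k=\Lambda_*+\kappa E_k,\quad h_k^2=\frac{c_k-\underline c_k}\kappa ,
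$$
and give the remaining weight to $\Lambda_{\bar k+1}=\Lambda_*$. Then
$$\sum_jh_j^2=1,\qquad\sum_jh_j^2\Lambda_j=\Lambda .$$
Also $\Lambda_0=\Lambda+O(\kappa)$, and $\Lambda_j=\Lambda_*+O(\kappa)$ for $j\ge1$. For small $\kappa$ each $\Lambda_j$ is positive definite or zero.

The matrix $\mathsf F=\Lambda^{-1/2}(h_j\Lambda_j^{1/2})_j$ has $K$ orthonormal rows. Form
$$\tilde B=\mathsf F^\top B+(I-\mathsf F^\top\mathsf F)\mathsf G,$$
cut it into blocks $\tilde B_j$ of $K$ rows, and call $\Lambda_j^{1/2}\tilde B_j$ a *piece*. Its *hidden value* is $\Lambda_j^{1/2}\tilde B_ju$. Given the tag, $\tilde Bu$ is centered and isotropic, and $\tilde B$ is standard Gaussian on $u^\perp$, independently of $\tilde Bu$. The hidden values, summed with weights $h_j$, give $\Lambda^{1/2}Bu$. Up to the vanishing noise in $\zeta'$, this is the residual.

All other samples are kept as single pieces $\Lambda^{1/2}B$ of weight one. In case (b), the sum of the covariances of the column pieces, divided by $n$, tends to $V-\Delta'$ with $\Delta'=\Delta I+O(\kappa)\succ0$. We add $\lceil n/\kappa\rceil$ Gaussian column pieces of covariance $\kappa\Delta'$ and weight zero.

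Let $\mathbf a',\mathbf b'$ be the arrays of hidden values of the pieces. By (P1), applied to the weights $h_j$, and by (P2), it suffices to produce a matrix $\simeq\Pi(\mathbf a',\mathbf b')$. Under this law, columns of zero covariance are independent Gaussian columns. We set them aside and append them at the end.

We are left with $n'=\Theta(n)$ columns of covariances $C_i$ and $m'=\Theta(n)$ rows of covariances $\Gamma_\mu$. At most $n'/2$ rows have zero covariance; we call them *null rows*. Group the columns, and the other rows, by covariance into types $\ell=1,\dots,L$.

Let type $\ell$ have $N_\ell$ pieces and covariance $\Lambda^{(\ell)}\succ0$. Write each piece as a row of length $Kd$, and put $\mathbf u=u\otimes I_K$. The pieces of type $\ell$ form a matrix
$$
B_\ell=\theta_\ell\mathbf u^\top+\mathsf G_\ell\big((I-uu^\top)\otimes(\Lambda^{(\ell)})^{1/2}\big),\tag{5}
$$
where $\theta_\ell$ is the corresponding block of $\mathbf a'$ or $\mathbf b'$. By the law of large numbers,
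$$N_\ell/n\to\text{a positive limit},\qquad\theta_\ell^\top\theta_\ell/N_\ell\to\Lambda^{(\ell)},\qquad V_n:=\tfrac1n\textstyle\sum_iC_i\to V.$$

From now on we condition on $u$, $\mathcal D$ and the hidden values. For null rows we replace $\Gamma_\mu=0$ by $I/n$. Put
$$
\Theta_\mu=V_n^{-1}(V_n-\Gamma_\mu)V_n^{-1},\qquad A=\tfrac1n\sum_\mu\Theta_\mu,\qquad\mathcal L_n(Q)=\tfrac1{n^2}\sum_{i,\mu}C_i\Theta_\mu Q\Theta_\mu C_i .
$$
The limit of $\mathcal L_n$ is $\mathcal L+O(\kappa)$. Fix $\kappa$ so that it has spectral radius less than one. None of these choices, and none of the implied constants below, depends on $\delta$.

**Step 2: a Gaussian posterior.** Draw $X^0\in\mathbb R^{m'\times n'}$ with i.i.d. $\mathcal N(0,1/n)$ entries. For $\mathbf x\in\mathbb R^{n'\times K}$ with rows $x_i$, define
$$
\mathcal E(\mathbf x)=\sum_ix_i^\top(C_i^{-1}-A)x_i+\sum_\mu(X^0\mathbf x)_\mu^\top(\Gamma_\mu^{-1}-V_n^{-1})(X^0\mathbf x)_\mu .
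$$
For a column type, let $D_\ell$ be the restriction to its coordinates. For a row type, let $D_\ell$ be the corresponding block of rows of $X^0$. The next lemma is proved in sec. A.3.

**Lemma 5.4.** *W.h.p. $\mathcal E(\mathbf x)\ge c_1\|\mathbf x\|_F^2$ for all $\mathbf x$, for a constant $c_1>0$. Given $X^0$, let $\tilde{\mathbf a}$ have density proportional to $e^{-\mathcal E/2}$, and set $\tilde{\mathbf b}=X^0\tilde{\mathbf a}$. Then:*

1. *$X^0\simeq\Pi(\tilde{\mathbf a},\tilde{\mathbf b})$ given $(\tilde{\mathbf a},\tilde{\mathbf b})$.*
2. *The matrix $(D_\ell\tilde{\mathbf a})^\top D_\ell\tilde{\mathbf a}$ and its conditional mean given $X^0$ are both $N_\ell\Lambda^{(\ell)}+o(n)$. The null rows of $\tilde{\mathbf b}$ have total norm $o(\sqrt n)$.*

Let $\Sigma$ be the covariance of $\tilde{\mathbf a}$ given $X^0$. Let $P$ be the projector onto the kernel of the null rows of $X^0$, which has rank at least $n'/2$. On this kernel $\mathcal E(\mathbf x)=O(\|\mathbf x\|_F^2)$. Restricting the maximum in $\langle\mathbf y,\Sigma\mathbf y\rangle=\max_{\mathbf x}\{2\langle\mathbf y,\mathbf x\rangle-\mathcal E(\mathbf x)\}$ to the kernel gives, for a constant $c_2>0$,
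$$
c_2\,P\otimes I_K\preceq\Sigma\preceq c_1^{-1}I.\tag{6}
$$

**Step 3: directions along which Gram matrices can be adjusted.** Put $M_\ell=D_\ell^\top D_\ell$. We construct matrices $F_1,\dots,F_L\in\mathbb R^{n'\times k}$, with $k=\Theta(n)$, such that
$$
F_i^\top M_\ell F_j=\mathbf 1_{i=j}\,\lambda_{j\ell}\,I_k,\qquad\sum_jF_jF_j^\top\otimes I_K\preceq\Sigma,\tag{7}
$$
where the $L\times L$ matrix $(\lambda_{j\ell})$ has a bounded inverse.

Let $\lambda^0_{j\ell}=\frac1n\operatorname{Tr}(PM_jPM_\ell)$. For $x\in\mathbb R^L$, write $\sum_\ell x_\ell M_\ell$ as its mean $D$, which is diagonal, plus independent centered Wishart matrices. The projector $P$ is uniformly distributed and independent of these. Therefore
$$
\mathbb E\Big\|P\sum_\ell x_\ell M_\ell P\Big\|_F^2\ge(\mathbb EP_{11}^2-\mathbb EP_{12}^2)\|D\|_F^2+\frac{(\operatorname{rank}P)^2}{n^2}\sum_{\text{row types}}N_\ell x_\ell^2 .
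$$
On column type $j$, the entries of $D$ equal $x_j+\sum_{\text{row types}}x_\ell N_\ell/n$. So the right side is at least a constant times $n|x|^2$. The $\lambda^0_{j\ell}$ concentrate around their means, by Gaussian and Haar concentration. Hence $\lambda^0$ has a bounded inverse w.h.p.

Take $F_j^0=(PM_jP)^{1/2}G_j$, with $k_0$ columns. Then $F_j^{0\top}M_\ell F_j^0=\lambda^0_{j\ell}I+O(\sqrt{k_0/n})$ in operator norm. Fix $k_0/n$ so small that errors of this size keep the inverse of $\lambda^0$ bounded.

A quadratic form is a multiple of the identity on a subspace of half the dimension, rounded down. To see this, pair eigenvectors on opposite sides of the median eigenvalue, and take in each pair the combination on which the form equals the median. Applying this $L$ times, restrict each $F_j^0$ so that all $L$ forms are scalar. Then restrict, for $j=1,\dots,L$ in turn, to $k$ dimensions that satisfy the at most $L^2k$ linear conditions $F_i^\top M_\ell F_j=0$, $i<j$. This is possible with $k=\lfloor k_0/(2^{L+2}L^2)\rfloor$.

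Finally multiply all $F_j$ by a small constant. Their ranges lie in that of $P$, so (6) gives (7).

**Step 4: a subspace of posterior samples.** Let $R_0\in\mathbb R^{n'\times Kd}$ consist of $d$ independent centered Gaussian blocks of covariance $\Sigma-\sum_jF_jF_j^\top\otimes I_K$. Then
$$R_1=R_0+\sum_jF_j\mathsf G_j$$
consists of $d$ independent $\mathcal N(0,\Sigma)$ blocks. In particular $R_1\mathbf u\sim\mathcal N(0,\Sigma)$. By (5), (6), Lemma 5.4, Bernstein's inequality and a net of the sphere in $\mathbb R^{Kd}$, both $B_\ell^\top B_\ell$ and $R_1^\top M_\ell R_1$ are close to $N_\ell I_d\otimes\Lambda^{(\ell)}$. More precisely, their difference $\Xi_\ell$ satisfies
$$
\|\Xi_\ell\|=O(\sqrt{dn})+o(n),\qquad\mathbf u^\top\Xi_\ell\mathbf u=o(n).\tag{8}
$$

We now remove this difference. Let $P_j$ be the projector in $\mathbb R^k$ onto the span of the columns of the matrices $F_j^\top M_\ell R_0$, $\ell\le L$. Its rank is at most $LKd$. Write the polar decomposition $(I-P_j)\mathsf G_j=O_jQ_j^{1/2}$. For small $\delta$ we have $Q_j\succeq\frac k2I$ w.h.p. For positive matrices $Q_j'$, set
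$$
R=R_0+\sum_jF_j\big(P_j\mathsf G_j+O_jQ_j'^{1/2}\big).
$$
By (7) and the choice of $P_j$, all cross terms containing $O_j$ vanish. Hence $R^\top M_\ell R$ does not depend on the $O_j$, and
$$
R^\top M_\ell R-R_1^\top M_\ell R_1=\sum_j\lambda_{j\ell}(Q_j'-Q_j).
$$
Choose the $Q'_j$ so that the right side equals $\Xi_\ell$ for every $\ell$. By (8), they are positive if $\delta$ is small, and $\mathbf u^\top(Q_j'-Q_j)\mathbf u=o(n)$. We have obtained
$$
(D_\ell R)^\top D_\ell R=B_\ell^\top B_\ell\qquad\text{for all }\ell.\tag{9}
$$

Given all the other variables, the $O_j$ are independent uniform isometries into the range of $I-P_j$. So $O_jQ_j'^{1/2}\mathbf u$ and $O_jQ_j^{1/2}\mathbf u$ are uniformly rotated $K$-tuples whose Gram matrices differ by $o(n)$. They can be coupled at distance $o(\sqrt n)$. Thus we may realize $\tilde{\mathbf a}$ of Lemma 5.4 so that
$$
\|R\mathbf u-\tilde{\mathbf a}\|_F=o(\sqrt n).\tag{10}
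$$

**Step 5: the rotation.** By (9) there are orthogonal matrices $U_\ell$ with $U_\ell D_\ell R=B_\ell$. Draw them independently and uniformly among these. Assemble them into block diagonal matrices $U_{\rm row}$ and $U_{\rm col}$, with the identity on the null rows. The algorithm returns
$$U_{\rm row}X^0U_{\rm col}^\top .$$
It has not used $u$.

The law of $B_\ell$ is invariant under orthogonal maps that fix $\theta_\ell$, and $R$ depends on $B_\ell$ only through $B_\ell^\top B_\ell$. Hence, given $(X^0,R)$, the $U_\ell$ are independent and uniform on $\{U:UD_\ell R\mathbf u=\theta_\ell\}$.

Take $\tilde{\mathbf a}$ independent of $U$ given $(X^0,R)$. Let $X^1\simeq X^0$ be the matrix of law $\Pi(\tilde{\mathbf a},\tilde{\mathbf b})$ from Lemma 5.4, taken independent of everything else given $(X^0,\tilde{\mathbf a})$.

Write $\operatorname{fr}(\theta)=\theta(\theta^\top\theta)^{-1/2}$. By (10), the orthonormal $K$-frames $\operatorname{fr}(D_\ell\tilde{\mathbf a})$ and $\operatorname{fr}(D_\ell R\mathbf u)$ are at distance $o(1)$. Choose, as a function of these frames, an orthogonal $U_\ell'$ that maps the first to the second, with $\|U'_\ell-I\|_F\to0$. Put $\tilde U_\ell=U_\ell U_\ell'$.

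Given $(X^0,R,\tilde{\mathbf a},X^1)$, the matrix $\tilde U_\ell$ is uniform among the maps sending $\operatorname{fr}(D_\ell\tilde{\mathbf a})$ to $\operatorname{fr}(\theta_\ell)$. This law depends only on $(\tilde{\mathbf a},\tilde{\mathbf b})$, of which $D_\ell\tilde{\mathbf a}$ is a block. So $X^1$ still has law $\Pi(\tilde{\mathbf a},\tilde{\mathbf b})$ after conditioning also on $\tilde U$. By (P1),
$$
U_{\rm row}X^0U_{\rm col}^\top\simeq\tilde U_{\rm row}X^1\tilde U_{\rm col}^\top\sim\Pi(\tilde U_{\rm col}\tilde{\mathbf a},\tilde U_{\rm row}\tilde{\mathbf b}).
$$
By part 2 of Lemma 5.4, the last two arguments are within $o(\sqrt n)$ of $\mathbf a'$ and $\mathbf b'$. Property (P2) completes the proof. $\square$

### 5.4 Calling the learner

The learner may fail on data that are only close to a genuine instance. We repair this by random perturbation. For $\sigma,\tau>0$, the *perturbation* of $(\hat X,Y)$ replaces $\hat X$ by $\sqrt{1-\sigma^2}\hat X+\sigma G$, and redraws each label from $\pi$ with probability $\tau$.

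**Lemma 5.5.** *Suppose the learner achieves (3) with probability at least $p_*>0$. For every $c>0$ there are $\sigma,\tau,\eta>0$ and sets $\mathcal G_n$, of ideal probability bounded away from zero, with the following property. If $(W,X,Y)\in\mathcal G_n$ and $\|\hat X-X\|_F\le\eta$, then the learner, run on the perturbation of $(\hat X,Y)$, achieves (3) with probability at least $e^{-cn}$.*

*Proof.* Start from a true instance. Put $X'=\sqrt{1-\sigma^2}X+\sigma G$ and $Z'=X'W$. Let $t_\mu$ be the total variation distance between $p(\cdot|Z_\mu)$ and $p(\cdot|Z'_\mu)$, and obtain $Y'_\mu$ from $Y_\mu$ by maximal coupling. Then $(W,X',Y')$ is again a true instance.

The label $Y_\mu$ is redrawn with average probability $t_\mu$, from a density bounded by $\bar p/t_\mu$. So the mean relative entropy of this step, with respect to the label perturbation, is at most
$$\log\frac1{1-\tau}+\mathbb E\Big[t_\mu\log\frac{\bar p}{\tau t_\mu}\Big].$$
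Approximating $z\mapsto p(\cdot|z)\in L^1(\pi)$ by continuous functions shows that $\limsup_n\mathbb Et_\mu\to0$ as $\sigma\to0$. For $\tau<1/2$ and small $\sigma$, the bound is therefore at most $2\tau$.

By Markov's inequality, two things hold together with probability at least $p_*/4$ over $(W,X,Y)$. The learner succeeds on $(X',Y')$ with conditional probability at least $p_*/2$, and the conditional relative entropy of the labels is at most $8\tau m/p_*$. Let $\mathcal G_n$ be this event.

On $\mathcal G_n$, the law of $(X',Y')$ has relative entropy at most
$$\mathsf D=\frac{8\tau m}{p_*}+\frac{n\eta^2}{2\sigma^2}$$
with respect to the perturbation of $(\hat X,Y)$. By data processing, the success probability under the latter is at least $\exp(-2(\mathsf D+\log2)/p_*)$. Choose $\tau$, then $\sigma$, then $\eta$ to make this at least $e^{-cn}$.

Finally, the true law has density $\prod_\mu\mathcal N(Z_\mu;0,W^\top W/n)/\mathcal N(Z_\mu;0,\rho)$ with respect to the ideal law. Given $W$, its second moment is bounded whenever $\sqrt n\,\|W^\top W/n-\rho\|$ is, and this quantity is tight. By Cauchy–Schwarz, $\mathcal G_n$ has ideal probability bounded away from zero. $\square$

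*Proof of Theorem 3.1.* We may assume $c\le1$. Apply Lemma 5.5 with $c/2$ and Proposition 5.2 with $\eta/2$. Compute $\hat X^\circ$ by Proposition 5.3 and set
$$\hat X=\mathsf L+P'\hat X^\circ P''.$$
Gluing the two couplings along $(\mathcal D,X^\circ)$ gives an ideal instance $(\mathbf w,X,\mathbf y)$ with $\|\hat X-X\|_F\le\eta$ w.h.p. The labels $\mathbf y$ are in the tags. Run the learner on $\lfloor e^{cn}\rfloor$ independent perturbations of $(\hat X,\mathbf y)$. With probability bounded away from zero, some output $v$ satisfies (3) for $W=\mathbf w$.

We have $\|(\mathbf w-\mathbf a)e\|^2/n\to e^\top qe\le e^\top q_{\rm AMP}e+\gamma/2$. So (3) forces $|\langle v,\mathbf ae\rangle|$ to be at least a constant times $\sqrt n$. Let $\mathsf B\in\mathbb R^{n\times d}$ have one row $e^\top C^{1/2}B$ for each column sample. Then $\|\mathsf B\|=O(\sqrt n)$ and $\|\mathsf Bu-\mathbf ae\|=o(\sqrt n)$. Hence the unit vector along $\mathsf B^\top v$ has overlap at least some $\gamma_1>0$ with $u$, where $\gamma_1$ depends on neither $c$ nor the learner.

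It remains to select a good vector from the list of candidates. For a unit vector $\hat u$ and a fresh sample, the first coordinate of $B\hat u$ has the law of $t\zeta_1+\sqrt{1-t^2}\,\xi_1$, where $t=\sqrt{1-1/d}\,\langle\hat u,u\rangle$. For $t\ne0$ this law is not standard Gaussian, since otherwise characteristic functions would show that the bounded variable $\zeta_1$ is standard Gaussian. By compactness, its Kolmogorov distance to $\mathcal N(0,1)$ is bounded below for $|t|\ge\gamma_1/2$. This distance tends to zero as $t\to0$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(n)$ fresh samples estimate the distance to any fixed accuracy for all $e^{n}$ or fewer candidates at once. The candidate with the largest estimate has overlap at least a constant $\gamma_0>0$. In total we used $O(n)=O(d)$ samples. $\square$

Theorem 3.2 is deduced in sec. A.4.

## 6 Discussion

Under one qualitative assumption, the fixed point of state evolution is the computational limit for all the networks of sec. 3.1. In particular, a polynomial-time algorithm that improved on AMP in any one of them, by any fixed margin, would find planted vectors from a linear number of samples in time $e^{cd}$ for every $c>0$.

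The result has three limitations. First, the reduction calls the learner $e^{cn}$ times, so it needs exponential hardness of the planted vector problem even to exclude polynomial-time learners. Couplings with Frobenius error of order $n^{-1/2}$ would be the first step towards removing this. Second, non-Gaussian weights require some noise, which absorbs the extra columns of Step 1. The exactly noiseless binary machine is not covered. Third, $K$ is fixed as $n\to\infty$.

## Supplementary material

## A Proof details

### A.1 State evolution and proof of Lemma 5.1

We use the following fact [26]. Let a vector with finite fourth moments be observed through a Gaussian channel with signal-to-noise matrix $S\succ0$, possibly along with fixed side information. Let $\operatorname{Cov}$ be its posterior covariance. Then the mutual information has gradient $\frac12\mathbb E\operatorname{Cov}$, and $\mathbb E\operatorname{Cov}$ is continuously differentiable with derivative $\dot S\mapsto-\mathbb E[\operatorname{Cov}\dot S\operatorname{Cov}]$.

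Consider first the problems of sec. 3.2, with $C,\Gamma,V,\Theta$ defined as in sec. 5.1. The variable $\omega$ is a Gaussian observation of $\bar z$ with matrix $V^{-1}-(\rho+\Delta I)^{-1}$. Moreover $\mathcal A(q)=\alpha\,\mathbb E\Theta$ and $I(y;\omega)=I(\bar z;\omega)-I(\bar z;\omega|y)$. The chain rule gives
$$
D\mathcal Q(S)[\dot S]=\mathbb E[C\dot SC],\qquad D\mathcal A(q)[\dot q]=\alpha\,\mathbb E[\Theta\dot q\Theta],\qquad\nabla_qI(y;\omega)=\frac{\mathcal A(q)}{2\alpha}.\tag{11}
$$
So both maps are monotone, and $q_t$ increases in $t$ and in $\epsilon$. Also $C\succ0$, because the posterior is equivalent to $P_0$.

We check that $q(\epsilon)\prec\rho$. In case (b) this follows from $\mathcal A\preceq(\alpha/\Delta)I$. In case (a), put $V_t=\rho-q_t$, so that $V_{t+1}^{-1}-\mathcal A(q_t)$ is constant. By (11) and $I(y;\omega)\le\log\bar p$,
$$\sum_t\operatorname{Tr}\big[\mathcal A(q_t)(q_{t+1}-q_t)\big]\le2\alpha\log\bar p .$$
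Hence $\sum_t\operatorname{Tr}[V_{t+1}^{-1}(V_t-V_{t+1})]$ is finite. Its terms dominate $\log\det V_t-\log\det V_{t+1}$, so $\det V_t$ stays away from zero.

A monotone function is differentiable almost everywhere. Choose a point of differentiability $\epsilon$ with $q(\epsilon)\preceq q_{\rm AMP}+\frac\gamma4I$. Differentiating $q=\mathcal Q(\epsilon I+\mathcal A(q))$ gives
$$\dot q=\mathcal L(\dot q)+\mathbb EC^2,\qquad\dot q\succeq0 .$$
The map $\mathcal L$ preserves positivity, so $\sum_j\mathcal L^j(\mathbb EC^2)\preceq\dot q$. As $\mathbb EC^2\succ0$, its spectral radius is less than one.

We now enlarge the filtrations to obtain part 2. Fix a large $T$ and keep $S_0=\epsilon I$. A row is *exposed* at time $t$ if
$$|\bar z|>T,\quad\text{or}\quad\max_{k\le t}|\omega^k|>T,\quad\text{or}\quad\int_{|x|\le T}p_0(y|x)\,dx<1/T .$$
In case (b), a column is exposed if $|w|>T$ or $\max_{k\le t}|r^k|>T$. In case (a), no column is exposed. The filtrations record whether exposure has occurred and, if so, the value of $\bar z$ or $w$.

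As long as the $S_k$ stay bounded, Doob's inequality shows that exposure has probability $o_T(1)$, uniformly in $t\le\infty$. Off the exposure event $\mathsf X$, the conditional mean of a variable $\phi$ given the fields and label, $\mathbb E[\phi|\mathcal F]$, is replaced by $\mathbb E[\phi\mathbf 1_{\mathsf X^c}|\mathcal F]/\mathbb P(\mathsf X^c|\mathcal F)$. So posterior means and covariances change by $o_T(1)$ in probability, and hence in every $L^k$.

Take $\epsilon'>\epsilon$ and set $S'=\frac{\epsilon+\epsilon'}2I+\mathcal A(q(\epsilon'))$. By (11), $\mathcal Q(S')\prec q(\epsilon')$. For large $T$, the bound $S_t\preceq S'$ therefore implies
$$
q_t\preceq\mathcal Q(S')+o_T(1)\preceq q(\epsilon'),\qquad S_{t+1}\preceq\epsilon I+\mathcal A(q(\epsilon'))+o_T(1)\preceq S'.
$$
By induction these bounds hold for all $t$. Exposure only adds information, so $q(\epsilon)\preceq q\preceq q(\epsilon')$. Letting $\epsilon'\downarrow\epsilon$, we see that $q$, $\lim S_t$ and $\mathcal L$ converge to their unexposed values as $T\to\infty$. This gives parts 1 and 3 for large $T$.

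An exposed column or row has zero covariance. In case (b), a column that is never exposed has as its posterior a uniformly bounded tilt of $P_0$ restricted to $\{|w|\le T\}$. A row that is never exposed has a posterior supported in $\{|\bar z|\le T\}$, with uniformly bounded density. In both cases the residual is bounded, and the covariance is bounded above and below. This gives part 2. $\square$

### A.2 Proof of Proposition 5.2

Give column variables the inner product $\mathbb E[x_1x_2]$ and row variables the inner product $\alpha\,\mathbb E[x_1'x_2']$. These are the limits of $1/n$ times the Euclidean products of their arrays.

Fix $t$. Let $\hat{\mathcal U}$ be the span of the coordinates of $\hat w^0,\dots,\hat w^t$. Let $\mathcal U$ be the span of these and the coordinates of $w$. Let $\mathcal H$ be the span of the coordinates of $g^0,\dots,g^t$. We write $P^\perp_{\mathcal U}$, and so on, for the projector orthogonal to the corresponding arrays.

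By the martingale properties, the linear maps
$$
\iota:\ w\mapsto z,\ \ \hat w^k\mapsto\omega^k,\qquad\qquad\jmath:\ g^k\mapsto\xi^{k+1}-\xi^0
$$
send orthonormal families in $\mathcal U$ and $\mathcal H$ to independent standard Gaussian variables. Let $(x_j)$ and $(x_j')$ be the orthonormal bases obtained by Gram–Schmidt, starting with $w$ and proceeding in order of time. We claim that there is a coupling in which
$$
X\simeq\frac1n\sum_j(\iota\mathbf x_j)\mathbf x_j^\top+\frac1n\sum_j\mathbf x_j'(\jmath\mathbf x_j')^\top+P_{\mathcal H}^\perp GP_{\mathcal U}^\perp,\tag{12}
$$
with $G$ independent of all the arrays.

Start with the arrays of $(w,\xi^0)$ and $(z,\bar z,y)$ only. Then
$$X=\mathbf z(\mathbf w^\top\mathbf w)^{-1}\mathbf w^\top+GP_{\mathbf w}^\perp,$$
which has the form (12). Treat $\hat w^0,g^0,\hat w^1,\dots,g^t$ in this order.

A new basis element $x_j$ is a function of arrays already constructed. Let $\mathbf x^\circ$ be the unit vector obtained by orthogonalizing its array against the earlier ones. By the law of large numbers, $\|\mathbf x^\circ-\mathbf x_j/\sqrt n\|\to0$. Define the array $\iota\mathbf x_j$ to be $\sqrt n\,G\mathbf x^\circ$. It is standard Gaussian and independent of the earlier arrays, as the law of the trajectory requires. Split the term $G\mathbf x^\circ\mathbf x^{\circ\top}$ off the remainder, and resample that component of $G$. The left projector changes $G\mathbf x^\circ$ by $o(1)$, so the form (12) is preserved.

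The elements $x_j'$ are treated in the same way with $G^\top$. Finally draw the variables of later times from their conditional law. This proves (12).

Put
$$\mathsf E_t=\rho-q_t,\qquad a^t=w-\hat w^t,\qquad b^t=z-\omega^t-\mathsf E_tg^t.$$
The space $\mathcal U$ is the orthogonal sum of $\hat{\mathcal U}$ and the span of $a^t$. The first sum in (12) does not depend on the basis. Its part over $\hat{\mathcal U}$ is computable from the tags, and the rest is
$$
\tfrac1n(\mathbf z-\boldsymbol\omega^t)\mathsf E_t^{-1}\mathbf a^{t\top}=\tfrac1n\mathbf g^t\mathbf w^\top-\tfrac1n\mathbf g^t\hat{\mathbf w}^{t\top}+\tfrac1n\mathbf b^t\mathsf E_t^{-1}\mathbf a^{t\top}.
$$
Adding $\frac1n\mathbf g^t\mathbf w^\top$ to the second sum in (12) replaces $\jmath$ by the map
$$g^k\mapsto\xi^{k+1}-\xi^0+\alpha\,\mathbb E[g^kg^{t\top}]\,w=r^{k+1}-r^0,$$
whose values are in the tags. So, for a matrix $\mathsf L$ computable from the tags,
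$$
X-\mathsf L\simeq\tfrac1n\mathbf b^t\mathsf E_t^{-1}\mathbf a^{t\top}+P_{\mathcal H}^\perp GP_{\mathbf a^t}^\perp P_{\hat{\mathcal U}}^\perp.\tag{13}
$$

As $t\to\infty$, we have $\mathsf E_t\to\mathsf E=\rho-q\succ0$, while $a^t\to a$ and $b^t\to b^\infty$ in $L^2$. Regressing $z$ on $\bar z$ gives
$$b^\infty=\mathsf EV^{-1}b+\chi,\qquad\chi\sim\mathcal N(0,\mathsf E-\mathsf EV^{-1}\mathsf E),$$
with $\chi$ independent of $\bar z$ and the tag. Comparing with (4), there is $X^\circ$ of law $\Pi(\mathbf a,\mathbf b)$ given $\mathcal D$ such that
$$X^\circ\simeq\tfrac1n\mathbf b^\infty\mathsf E^{-1}\mathbf a^\top+GP_{\mathbf a}^\perp .$$

The variable $a$ is orthogonal to $\hat{\mathcal U}$, and $b^\infty$ is orthogonal to $\mathcal H$. So $P_{\mathcal H}^\perp X^\circ P_{\hat{\mathcal U}}^\perp$ is, up to $\simeq$, the right side of (13) with $(\mathbf b^\infty,\mathsf E,\mathbf a)$ in place of $(\mathbf b^t,\mathsf E_t,\mathbf a^t)$. The Frobenius distance between the two is at most $o(1)$ plus a constant, independent of $t$, times
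$$\|a-a^t\|_{L^2}+\|b^\infty-b^t\|_{L^2}+\|q-q_t\|.$$
Take $t$ large, $P'=P_{\mathcal H}^\perp$ and $P''=P_{\hat{\mathcal U}}^\perp$. $\square$

### A.3 Proof of Lemma 5.4

We use the following consequence of [27, Theorems 2.1 and 2.8]. Let $H=A_0+\sum_kg_kA_k$ be a symmetric Gaussian matrix of size $O(n)$. Suppose that $\|\sum_kA_k^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. Let $H^{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, where the $s_k$ are free semicircular variables with trace $\varphi$. Then w.h.p. the spectrum of $H$ lies within $o(1)$ of that of $H^{\rm free}$. Moreover, for fixed $\eta>0$,
$$\big\|\mathbb E(H-i\eta)^{-1}-(\mathrm{id}\otimes\varphi)(H^{\rm free}-i\eta)^{-1}\big\|\to0 .$$

**Linearization.** Write $\Theta_\mu=T_\mu\varsigma_\mu T_\mu$, where $T_\mu=|\Theta_\mu|^{1/2}$ and $\varsigma_\mu$ is the sign of $\Theta_\mu$, taken to be $1$ on its kernel. We use $K\times K$ blocks indexed by the columns and the rows. Let $\mathsf Y_{\mu i}=X^0_{\mu i}T_\mu C_i^{1/2}$, and define
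$$
J=\operatorname{diag}(I,-\varsigma_\mu),\qquad\mathsf N=\begin{pmatrix}0&\mathsf Y^\top\\\mathsf Y&0\end{pmatrix}=\sum_kg_kA_k,
$$
$$
\mathsf S=\sum_kA_kJA_k=\operatorname{diag}\big(-C_i^{1/2}AC_i^{1/2},\ T_\mu V_nT_\mu\big).
$$
For $s\in[0,1]$, the matrix $H_s=J+s\mathsf N+s^2\mathsf S$ satisfies the hypotheses above.

Realize $s_k=l_k+l_k^*$ with creation operators on the full Fock space, so that $l_j^*l_k=\mathbf 1_{j=k}$. With $\mathsf T=\sum_kJA_k\otimes l_k$ we have, as in [19],
$$H_s^{\rm free}=(1+s\mathsf T)^*J(1+s\mathsf T).$$
Also $\|\mathsf T^j\|^2=\|\Phi^j(I)\|$, where $\Phi(Q)=\sum_kA_kJQJA_k$. For block diagonal $Q$, the blocks of $\Phi(Q)$ are $C_i^{1/2}x'C_i^{1/2}$ and $T_\mu xT_\mu$, where
$$x=\tfrac1n\sum_iC_i^{1/2}Q_iC_i^{1/2},\qquad x'=\tfrac1n\sum_\mu T_\mu\varsigma_\mu Q_\mu\varsigma_\mu T_\mu.$$
Applying $\Phi$ changes $(x,x')$ into $\big(\frac1n\sum_iC_ix'C_i,\ \frac1n\sum_\mu\Theta_\mu x\Theta_\mu\big)$. So $\Phi^2$ acts on $x$ as $\mathcal L_n$. By stability, $\|\mathsf T^j\|$ decays geometrically, uniformly for large $n$.

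Hence $H_s^{\rm free}$ has a uniformly bounded inverse. Since $\mathsf T^*$ kills the vacuum, $(\mathrm{id}\otimes\varphi)(H_s^{\rm free})^{-1}=J$.

Apply the spectral statement on a fine grid of $s$. As $H_s$ is Lipschitz in $s$, this gives $\sup_s\|H_s^{-1}\|=O(1)$ w.h.p. Next apply the resolvent statement and Gaussian concentration, and let $\eta\to0$. For each $s$ and each deterministic $\mathsf M$ of bounded norm, we obtain
$$
\operatorname{Tr}\big[\mathsf M(H_s^{-1}-J)\big]=o(n).\tag{14}
$$
The derivative of $\log|\det H_s|$ is uniformly $O(n)$. For fixed $s>0$ it equals
$$
\tfrac1s\operatorname{Tr}(I-H_s^{-1}J)+s\operatorname{Tr}(H_s^{-1}\mathsf S)=-2sn\operatorname{Tr}(AV_n)+o(n).
$$
Integrating,
$$
\log|\det H_1|=-n\operatorname{Tr}(AV_n)+o(n).\tag{15}
$$

**Positivity.** Using $I-\Theta_\mu V_n=V_n^{-1}\Gamma_\mu$, we find
$$
|\det(\varsigma_\mu-sT_\mu V_nT_\mu)|=\frac{\det((1-s)V_n+s\Gamma_\mu)}{\det V_n}\neq0,\qquad T_\mu(\varsigma_\mu-T_\mu V_nT_\mu)^{-1}T_\mu=\Gamma_\mu^{-1}-V_n^{-1}.
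$$
By the second identity, the Schur complement $\Omega$ of the lower block of $H_1$ is the matrix of $\mathcal E$ in the variables $C_i^{-1/2}x_i$. By the first, the lower block has the signature of $\operatorname{diag}(-\varsigma_\mu)$. The matrix $H_1$ has the signature of $J$, since $H_s$ is never singular. Hence $\Omega\succ0$. Its inverse is the upper block of $H_1^{-1}$, which is bounded. This proves the lower bound on $\mathcal E$.

By (14) and Gaussian concentration, $\tilde V:=\tilde{\mathbf a}^\top\tilde{\mathbf a}/n\to V$.

**Change of measure.** Let $\mathbb P$ be the law of $(X^0,\tilde{\mathbf a})$. Define a second law $\mathbb Q$ as follows. Draw independently $\tilde a_i\sim\mathcal N(0,C_i)$ and $\tilde b_\mu\sim\mathcal N(0,\Gamma_\mu)$, and then draw $X^0\sim\Pi_{\tilde V}(\tilde{\mathbf a},\tilde{\mathbf b})$. With respect to independent Gaussian $X^0$ and $\tilde{\mathbf a}$, the density of $\mathbb Q$ is $\prod_\mu\mathcal N(\tilde b_\mu;0,\Gamma_\mu)/\mathcal N(\tilde b_\mu;0,\tilde V)$.

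Since $|\det H_1|=\det\Omega\prod_\mu\det(\Gamma_\mu V_n^{-1})$, we get
$$
\log\frac{d\mathbb P}{d\mathbb Q}=\frac12\log|\det H_1|+\frac n2\operatorname{Tr}(A\tilde V)+\sum_\mu\log\frac{\mathcal N(\tilde b_\mu;0,\tilde V)}{\mathcal N(\tilde b_\mu;0,V_n)} .
$$
By (15), the convergence of $\tilde V$ and the bound $\|\tilde{\mathbf b}\|_F^2=O(n)$, this is $o(n)$ on an event of $\mathbb P$-probability tending to one. Let $\mathbb P'$ be $\mathbb P$ conditioned on that event. Its relative entropy with respect to $\mathbb Q$ is $o(n)$.

Talagrand's inequality [28] states that, for a Gaussian law of covariance at most $I/n$, the squared 2-Wasserstein distance from any other law is at most $2/n$ times the relative entropy. Apply it to the conditional laws of $X^0$ given $(\tilde{\mathbf a},\tilde{\mathbf b})$, and use the chain rule for relative entropy. This gives part 1 under $\mathbb P'$. It then holds under $\mathbb P$, which is at total variation distance $o(1)$.

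Under $\mathbb Q$, a deviation of order $n$ in the Gram matrix of a block, or in the squared norm of the null rows, has exponentially small probability. So it has vanishing probability under $\mathbb P$. Given $X^0$, these Gram matrices have variance $O(n)$, so their conditional means have the same limits. This is part 2. $\square$

### A.4 Proof of Theorem 3.2

*Part 1.* Suppose the bound fails with probability bounded away from zero along a subsequence. We have $\|W^\top W/n\|=O(1)$. So there is $e$ in a finite net, depending only on $\gamma$ and the model, such that
$$\|PWe\|^2/n\ge e^\top q_{\rm AMP}e+\gamma/2$$
with probability bounded away from zero along a further subsequence. Since $P$ has bounded rank, a uniform unit vector in its range satisfies (3) with $\gamma/4$, again with probability bounded away from zero. If $c$ is small enough for every $e$ in the net, Theorem 3.1 contradicts Assumption 1. Given $d$, the algorithm guesses $n$ among the boundedly many possible values.

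*Part 2.* Rescale $x$ to be standard Gaussian, and put $F(x)=f(W^\top x/\sqrt n)$. By (H2), $f$ is bounded. Fix the random bits of the predictor and clip it to the range of $f$, which can only reduce its error.

Let $\mathcal T_\tau$ be the Ornstein–Uhlenbeck semigroup, and set
$$\mathsf M=\mathbb E_x\big[\nabla\mathcal T_\tau\hat f\,(\nabla\mathcal T_\tau\hat f)^\top\big].$$
Its trace is bounded by a constant $c_\tau$. By Gaussian integration by parts, $\mathsf M$ can be estimated within $o(1)$ in operator norm from polynomially many evaluations of $\hat f$. Let $P$ project onto the top $k$ eigenvectors of the estimate. Then $\|P^\perp\mathsf MP^\perp\|\le c_\tau/k+o(1)$.

Put $F_0=\mathbb E[F|Px]$. This is the average of $F$ over the at most $K$ directions spanned by $P^\perp W$. The Gaussian Poincaré inequality in these directions gives
$$|\langle F-F_0,\mathcal T_\tau\hat f\rangle|\le\|f\|_\infty\sqrt{Kc_\tau/k+o(1)}.$$
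The operator $\mathcal T_\tau$ is self-adjoint and commutes with this averaging, so
$$|\langle F-F_0,\hat f-\mathcal T_\tau\hat f\rangle|\le\|f\|_\infty\|F-\mathcal T_\tau F\|_2 .$$
The last norm tends to zero with $\tau$, uniformly for $W^\top W/n$ near $\rho$. Choose $\tau$ and then $k$ so that $|\langle F-F_0,\hat f\rangle|\le\gamma/2$. Expanding the square,
$$\tfrac12\|F-\hat f\|_2^2\ge\tfrac12\|F-F_0\|_2^2-\gamma/2 .$$

The first term on the right is $\epsilon_g(W^\top PW/n)$, computed with $W^\top W/n$ in place of $\rho$. The function $\epsilon_g$ decreases in $q$, and is jointly continuous in $(q,\rho)$ where $q\prec\rho$. Part 1, with a small enough margin, shows that this term is at least $\epsilon_g(q_{\rm AMP})-\gamma/2$ w.h.p. $\square$

## B The large $K$ limit: proof of Corollary 4.1

By Theorem 3.2 it suffices to bound $\epsilon_g(q_{\rm AMP})$ from below. By permutation symmetry, state evolution stays on matrices with an eigenvalue $x$ on $\mathbf 1^\perp$ and an eigenvalue $x'$ on $\mathbf 1$. Let $\mathcal A_\perp(x,x')$ be the eigenvalue of $\mathcal A$ on $\mathbf 1^\perp$. Then $x_0\le\epsilon$ and $x_{t+1}\le\epsilon+\mathcal A_\perp(x_t,x_t')$.

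Let $N_0=K^{-1/2}\sum_lz_l$. Let $\omega_\perp$ be the component of $\omega$ in $\mathbf 1^\perp$, and put $I_K(x)=I(y;\omega_\perp|N_0)$. The remaining component of $\omega$ is a noisy copy of $N_0$, and $N_0$ is independent of $\omega_\perp$. So integrating the last identity of (11) from $x$ to $2x$ gives
$$
\frac{(K-1)x}{2\alpha}\,\mathcal A_\perp(x,x')\le I_K(2x).\tag{16}
$$

Put $\phi(z)=\operatorname{sign}z-\sqrt{2/\pi}\,z$. For standard Gaussians with correlation $x$, the covariance of their images under $\phi$ is $\psi(x)=\frac2\pi(\arcsin x-x)$.

Obtain $z'$ from $z$ by resampling its component along $\mathbf 1$. Then
$$\tfrac1K\,\mathbb E\Big(\sum_l\phi(z_l)-\phi(z'_l)\Big)^2=2\psi(1)-2\psi(1-\tfrac1K)-2(K-1)\psi(-\tfrac1K)\to0 .$$
Extend $\omega_\perp$ to an observation $\omega'$ of $z'$ with overlap $xI$, independent of $N_0$. The pairs $(z'_l,\omega'_l)$ are i.i.d. Apply the central limit theorem to $\sum_l\phi(z'_l)$, conditionally on $\omega'$. It shows that $\mathbb P(y=1|N_0,\omega')$ converges in law, jointly with $N_0$, to $\mathbb P(y_\infty=1|N_0,N_1)$. Here
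$$y_\infty=\operatorname{sign}\big(\sqrt{2/\pi}\,N_0+N_1+N_2\big),$$
where $N_1,N_2$ are independent centered Gaussians of variances $\psi(x)$ and $\psi(1)-\psi(x)$. Therefore
$$\limsup_KI_K(x)\le I(N_1;N_1+N_2)=O(x^3).$$

By (16), for every small fixed $x$ and all large $K$, we have $\mathcal A_\perp(x,x')\le x/2$ for every $x'$. For $\epsilon\le x/2$, induction gives $x_t\le x$ for all $t$. Hence
$$
\liminf_K\epsilon_g(q_{\rm AMP})\ge\tfrac12\mathbb E\operatorname{Var}(y_\infty|N_0,N_1)=\tfrac1\pi\arccos\big(\tfrac2\pi+\psi(x)\big).
$$
Let $x\to0$. $\square$

## C Low-degree evidence for Assumption 1

This calculation follows [21] and is not used in the proofs above. Compare $N=\lceil\beta d\rceil$ samples with the null model in which the matrices $B$ are standard Gaussian and independent of the tags. Let $\mathsf L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$ in these matrices, with coefficients that may depend arbitrarily on the tags.

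Expanding in normalized Hermite polynomials $\mathrm H_{\mathbf j}$ gives
$$
\|\mathsf L^{\le D}\|^2=\sum_{k\le D}\mathbb E\langle u,u'\rangle^k\,[x^k]\Big(1+\sum_{j\ge3}b_jx^j\Big)^N,\qquad b_j=\sum_{|\mathbf j|=j}\mathbb E\big(\mathbb E[\mathrm H_{\mathbf j}(\zeta')|s]\big)^2,
$$
where $u'$ is an independent copy of $u$. The terms $j=1,2$ vanish by the definition of a block law. Since $\zeta$ is bounded, $b_j\le c_3^{\,j}$ for a constant $c_3$.

A contribution to $x^k$ involves at most $k/3$ samples. So for $k\le N$ its coefficient is at most $(2c_3)^k(3eN/k)^{k/3}$. Also $\mathbb E\langle u,u'\rangle^k\le(k/d)^{k/2}$. Thus, for $D\le cd$ with $c$ small,
$$
\|\mathsf L^{\le D}\|^2\le1+\sum_{k=3}^D\big(c_4(k/d)^{1/6}\big)^k=1+o(1).
$$
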